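\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}

\title{Storage Cost under Exact Repair in Distributed Storage Systems with Few Expensive Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Consider an $(n,k,d)$ distributed storage system with expensive and cheap nodes, in which every helper sends $\beta$ units during a repair. Its minimum storage cost is known under functional repair. We study exact repair when at most $k$ nodes are expensive. If the cheap nodes may store $d\beta$ units, we determine the capacity over all codes, linear or not, for all $n>d\geq k$ and every size of the expensive nodes. It does not depend on $n$, and a new family of linear codes attains it. For $d=k$, these codes minimize the total storage cost in an explicit range of prices and file sizes. An example shows that when the cheap nodes store less than $d\beta$, the capacity can decrease as $n$ grows.
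\end{abstract}

\section{Introduction}
A distributed storage system spreads a file over $n$ nodes so that any $k$ of them can rebuild it. A failed node is replaced by a newcomer, which downloads $\beta$ units from each of any $d$ survivors. Dimakis et al.~\cite{DGWWR} found the tradeoff between storage and repair-bandwidth under \emph{functional repair}, where the newcomer may store different data from the failed node.

Storage does not have the same price everywhere. Yu, Shum and Sung~\cite{YSS} considered two types of nodes with different prices and reduced the cost minimization, under functional repair, to a linear program. They proved in particular that equal allocation is optimal when each type has at least $k$ nodes. They also noted that the field size must stay bounded as repairs accumulate. This is automatic under \emph{exact repair}, where the lost content is restored and the code never changes.

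Exact repair is well studied for nodes of equal size. Product-matrix codes attain the minimum-bandwidth point~\cite{RSK}, while the interior corners of the functional tradeoff cannot be attained~\cite{SRKR}. Intermediate points are given by layered~\cite{Layered}, determinant~\cite{Det} and cascade codes~\cite{Cascade}. Tian recently proved that determinant codes are optimal for $d=k$~\cite{Tian1}, and that cascade codes are optimal among linear codes~\cite{Tian2}. Cascade codes are also optimal among all codes for $k=4$~\cite{K4}. For unequal nodes, Ernvall et al.~\cite{EEHP} bounded the exact-repair capacity by that of a system with the same average resources, and remarked that their capacity formula has no evident extension to exact repair.

In this paper, we determine how far cheap nodes can relieve expensive ones under exact repair, when there are at most $k$ expensive nodes. The main result, Theorem~\ref{thm:capacity}, gives the capacity for all $n>d\geq k$ when a cheap node may keep all the $d\beta$ units it downloads. The converse adapts the method of~\cite{Tian1}. The main work is the construction. For $n=d+1$, layered codes suffice. For larger $n$, a cheap node must be able to stand in for any absent helper of either type. We achieve this with a vector-valued rational function on a plane. The cheap nodes store its restrictions to lines, and the expensive nodes store its polar parts along certain curves.

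For $d=k$ we then find the minimum cost in a range of prices and file sizes, and see that equal allocation can be suboptimal even when each type has $k$ nodes. We also give an example with smaller cheap nodes in which the capacity depends on $n$, unlike the tradeoffs in~\cite{DGWWR,Tian1,Tian2}.

Section~\ref{sec:form} states the problem. Section~\ref{sec:conv} derives the outer bounds, and Section~\ref{sec:code} constructs the codes. Section~\ref{sec:cost} combines the two, Section~\ref{sec:trade} gives a numerical example, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}
There are $n_1$ expensive nodes (type~1) and $n_2$ cheap nodes (type~2), with $n=n_1+n_2>d\geq k$. The file $F$ is uniform on a finite set, and node $i$ stores a function $W_i$ of $F$. We require the following.

(i) The contents of any $k$ nodes determine $F$.

(ii) For every node $i$ and every set of $d$ other nodes, each of these helpers can send a function of its own content so that the $d$ messages determine $W_i$. The functions may depend on $i$ and on the helper set.

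A tuple $(M,\alpha_1,\alpha_2,\beta)$ is \emph{achievable} if, in some unit of information, there is a code with $H(F)\geq M$ in which each type-$j$ node has entropy at most $\alpha_j$ and each message has entropy at most $\beta$. Limits of such tuples are also called achievable. Running codes side by side shows that the achievable tuples form a convex cone. The \emph{capacity} is the largest achievable $M$ for given $\alpha_1,\alpha_2,\beta$. For given $M$, $\beta$ and prices $C_1,C_2\geq0$, we let $C_S^*$ be the minimum of the storage cost
\[
C_S=C_1n_1\alpha_1+C_2n_2\alpha_2 .
\]

We assume $1\leq n_1\leq k$ and write
\[
s=n_1,\qquad e=d+1-s,\qquad \theta=\sum_{i=s+1}^{k}(d-i+1)\beta .
\]
Thus $n_2\geq e\geq1$. The type-1 nodes are labeled by $[s]=\{1,\ldots,s\}$.

\section{Entropy Constraints}\label{sec:conv}
For $r\geq1$, define
\[
N_r=\frac{r-1}{r+1}\,s\alpha_1+\Big(\frac{2se}{r+1}+\frac{s(s-1)}{r(r+1)}\Big)\beta .
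\]

\begin{theorem}\label{thm:outer}
Let $1\leq s\leq k$. Every achievable tuple satisfies
\begin{equation}\label{eq:outer}
M\leq\theta+\min\{s\alpha_1,\,(s-1)\alpha_1+e\beta,\,N_1,\ldots,N_{s-1}\}.
\end{equation}
If $d=k$, then for every $r\geq2$ it also satisfies
\begin{equation}\label{eq:outer2}
M\leq\theta+N_r-\frac{2e}{r(r+1)}(d\beta-\alpha_2).
\end{equation}
\end{theorem}

The proof uses the conditional copies and the induction of Tian~\cite{Tian1}, which build on the ordered repair bound of Duursma~\cite{Duursma}. The change is that only some of the nodes are copied.

Fix $d+1$ nodes. Let $S_{ji}$ be the message from $j$ to $i$ when $i$ is repaired by the other $d$ of them. Split these nodes into $X=\{1,\ldots,p\}$ and an ordered set $Y$, which may be empty. Put $W_{>j}=(W_{j+1},\ldots,W_p)$ and
\begin{align*}
N&=H(W_1,\ldots,W_p), & A&=\sum_{l\in X}H(W_l),\\
R&=\sum_{1\leq j<l\leq p}H(S_{jl}), & E&=\sum_{L\in Y,\,l\in X}H(S_{Ll}).
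\end{align*}
We keep the functions of the code fixed, but allow $F$ to have any distribution.

\begin{lemma}\label{lem:copy}
There is a finite random variable $Z$ with $I(F;Z)\leq A-N$ such that, for every $l\in X$,
\begin{align}
H(W_l|Z)&\leq H(W_l|W_{>l}),\label{eq:c1}\\
\sum_{j<l}H(S_{jl}|Z)&\leq\sum_{j<l}H(S_{jl})+\sum_{L\in Y}H(S_{Ll})\notag\\
&\qquad-H(W_l|W_{>l}).\label{eq:c2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Given $F$, draw $Z_1,\ldots,Z_p$ independently, with $Z_j$ following the conditional law of $W_{>j}$ given $W_j$. Let $Z=(Z_1,\ldots,Z_p)$. The pair $(W_j,Z_j)$ has the law of $(W_j,W_{>j})$, which gives~\eqref{eq:c1}. Since $H(Z|F)=\sum_jH(Z_j|W_j)$,
\[
I(F;Z)\leq\sum_jI(W_j;Z_j)=\sum_jI(W_j;W_{>j})=A-N .
\]
The content $W_l$ is determined by $W_{>l}$, the messages $S_{jl}$ with $j<l$, and the messages from $Y$. Hence
\begin{align*}
&H(W_l|W_{>l})-\sum_{L\in Y}H(S_{Ll})\\
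&\quad\leq\sum_{j<l}I(W_l;S_{jl}\mid S_{j+1,l},\ldots,S_{l-1,l},W_{>l})\\
&\quad\leq\sum_{j<l}I(S_{jl};W_{>j}).
\end{align*}
The last step holds because every variable in the $j$-th term other than $S_{jl}$ is a function of $W_{>j}$. Finally, $I(S_{jl};W_{>j})=I(S_{jl};Z_j)\leq I(S_{jl};Z)$, which gives~\eqref{eq:c2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
Let a prime mean that every entropy is conditioned on $Z$. By Lemma~\ref{lem:copy},
\begin{equation}\label{eq:step}
N'\geq2N-A,\quad A'\leq N,\quad R'\leq R+E-N ,
\end{equation}
and clearly $E'\leq E$. We claim that for every $r\geq0$ and every distribution of $F$,
\begin{equation}\label{eq:ind1}
\tbinom{r+1}{2}N\leq\tbinom r2A+R+rE .
\end{equation}
This is trivial for $r=0$. If it holds for $r$, apply it to the law of $F$ given $Z=z$ and average over $z$. By~\eqref{eq:step},
\[
\tbinom{r+1}{2}(2N-A)\leq\tbinom r2N+R+(r+1)E-N,
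\]
which is~\eqref{eq:ind1} for $r+1$.

Take $X=[s]$, and let $Y$ consist of $e$ type-2 nodes. Then~\eqref{eq:ind1} gives $N\leq N_r$. By the repair property, a node has entropy at most $(d-i+1)\beta$ given any $i-1$ other nodes, for $i\leq d+1$. So $N\leq(s-1)\alpha_1+e\beta$. Likewise, a data collector that reads $X$ and $k-s$ further nodes shows that $M\leq N+\theta$. Together with $N\leq s\alpha_1$, this proves~\eqref{eq:outer}.

Now let $d=k$, so that $\theta=\binom e2\beta$. Put $A_2=\sum_{L\in Y}H(W_L)$ and $R_2=\sum_{L<L'}H(S_{LL'})$, the latter sum being over $Y$. We claim that for $r\geq2$ and every distribution of $F$,
\begin{align}
\tbinom{r+1}{2}H(F)&\leq\tbinom r2A+A_2+R+(r-1)E\notag\\
&\qquad+\big(\tbinom{r+1}{2}-2\big)R_2 .\label{eq:ind2}
\end{align}
For $r=2$, this is~\eqref{eq:ind1} with all $d+1$ nodes in the role of $X$, the type-2 nodes being listed first. For the inductive step, condition on the variable $Z$ belonging to $X=[s]$. Using~\eqref{eq:step} and $H(F|Z)\geq H(F)-A+N$, we obtain
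\begin{align*}
\tbinom{r+1}{2}H(F)+(r+1)N&\leq\tbinom{r+1}{2}A+A_2+R+rE\\
&\qquad+\big(\tbinom{r+1}{2}-2\big)R_2 .
\end{align*}
The contents of $X$ and the messages counted in $R_2$ determine the nodes of $Y$, from the last to the first. So $N\geq H(F)-R_2$, and~\eqref{eq:ind2} follows for $r+1$. Inserting the budgets and using $ed=se+2\binom e2$ gives~\eqref{eq:outer2}.
\end{IEEEproof}

\section{Code Construction}\label{sec:code}
For $2\leq m\leq s$, put
\[
\alpha^{(m)}=\Big(e+\frac{s-1}{m-1}\Big)\beta,\quad
M_m=\theta+\Big(se+\frac{s(s-1)}{m}\Big)\beta .
\]

\begin{theorem}\label{thm:code}
Let $1\leq s\leq k\leq d<n$. For each of the pairs
\[
(\alpha_1,M)=(0,\theta),\quad(e\beta,\theta+se\beta),\quad(\alpha^{(m)},M_m),
\]
where $2\leq m\leq s$, there is a linear exact-repair code with $\alpha_2=d\beta$ over every sufficiently large finite field. A message has one symbol for the first two pairs, and $\binom{s-2}{m-2}$ symbols for the third.
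\end{theorem}

The proof occupies this section. We fix $m$, set $\beta=\binom{s-2}{m-2}$, and return to the first two pairs at the end.

The starting point is a familiar way to build minimum-bandwidth codes (compare~\cite{RSK,WZ}). Each node stores a bivariate polynomial on a line, and two nodes share its value where their lines meet. We keep the lines for the type-2 nodes. Each type-1 node receives a matrix $\Lambda_l(x,y)$ of affine functions in place of the equation of a line. These matrices are designed so that any $m$ of them have a common null vector at some point of the plane. The parity checks of a layered code~\cite{Layered} are placed at these points.

\subsection{The Matrices}
Choose distinct $a_1,\ldots,a_s\in\FF_q$. Identify a point $u=(u_1,\ldots,u_{m-2})$ with the monic polynomial
\[
t^{m-2}-u_1t^{m-3}+u_2t^{m-4}-\cdots,
\]
and let $h_i(u)$ be its value at $t=a_i$. This is an affine function of $u$. Throughout, $J$ denotes an $(m-2)$-subset of $[s]$, and $p_J$ is the point identified with $\prod_{j\in J}(t-a_j)$. Then $h_i(p_J)=0$ if and only if $i\in J$, and $u_1(p_J)=\sum_{j\in J}a_j$.

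Let $\PP_c$ be the space of polynomials in $u$ of total degree at most $c$. (For $m=2$ there are no variables, $\PP_c=\FF_q$, and we read $u_1$ as $0$.) Put $V=\PP_{s-m}$, which has dimension $\beta$.

For each $l\in[s]$, any values at the points $p_J$ with $l\notin J$ are taken by exactly one member of $\PP_{s-m+1}$. Indeed, the number of points and the dimension both equal $\binom{s-1}{m-2}$, and $\prod_{i\notin J\cup\{l\}}h_i$ vanishes at all of these points except $p_J$. This is the interpolation of Chung and Yao~\cite{CY}.

For $I\subseteq[s]$, write
\[
x_I=\sum_{i\in I}a_i,\qquad y_I=\sum_{i,j\in I,\ i<j}a_ia_j .
\]
An $m$-subset $B$ of $[s]$ is called a \emph{block}. Its vector is
\[
v_B=\prod_{i\notin B}h_i\in V,
\]
so $v_B(p_J)\neq0$ if and only if $J\subseteq B$.

Let $\pi:\PP_{s-m+1}\to V$ delete the terms of degree $s-m+1$. For $l\in[s]$, define linear maps $D_l,K_l:V\to V$ by
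\[
D_lv=a_lv+\pi(u_1v),\qquad K_lv=\pi(w),
\]
where $w\in\PP_{s-m+1}$ is determined by
\[
w(p_J)=\big(y_{J\cup\{l\}}-x_{J\cup\{l\}}^2\big)\,v(p_J)\qquad(l\notin J).
\]
In the monomial basis ordered by degree, all the $D_l$ are triangular, and $D_l$ has constant diagonal $a_l$. Finally, put
\[
\Lambda_l(x,y)=y-xD_l-K_l ,
\]
where a scalar stands for that multiple of the identity.

\begin{lemma}\label{lem:null}
If $l\in B$, then
\begin{equation}\label{eq:null}
\Lambda_l(x,y)v_B=(y-y_B)v_B-(x-x_B)D_lv_B .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We claim that the polynomial $w$ belonging to $v=v_B$ is
\[
w=\big(y_B-x_B(a_l+u_1)\big)v_B .
\]
The right side lies in $\PP_{s-m+1}$, so it suffices to compare values at $p_J$ for $l\notin J$. If $J\not\subseteq B$, both values are zero. Otherwise $I=J\cup\{l\}$ omits one element of $B$, and hence $y_B=y_I+(x_B-x_I)x_I$. The first factor at $p_J$ is then $y_B-x_Bx_I=y_I-x_I^2$, as required. Applying $\pi$ gives $K_lv_B=y_Bv_B-x_BD_lv_B$, which is~\eqref{eq:null}.
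\end{IEEEproof}

\subsection{Encoding}
We first encode the following data.
\begin{enumerate}
\item For each block $B$, symbols $\omega_{l,B}\in\FF_q$ $(l\in B)$ with $\sum_{l\in B}\omega_{l,B}=0$.
\item For each $l\in[s]$, a polynomial $f_l(x)$ of degree at most $e-1$ with coefficients in $V$.
\item A polynomial $f_0(x,y)$ of total degree at most $e-2$ with coefficients in $V$. It is zero if $e=1$.
\end{enumerate}
The data form a space of dimension
\begin{equation}\label{eq:dim}
\Big(\frac{s(s-1)}{m}+se+\binom e2\Big)\beta .
\end{equation}
Type-1 node $l$ stores $f_l$ and the $\binom{s-1}{m-1}$ symbols $\omega_{l,B}$. This is $\alpha^{(m)}$ symbols in total. Define
\begin{align*}
g_l(x)&=f_l(x)+\sum_{B\ni l}\frac{\omega_{l,B}\,v_B}{x-x_B},\\
\Phi(x,y)&=f_0(x,y)+\sum_{l=1}^s\Lambda_l(x,y)^{-1}g_l(x).
\end{align*}
Call $(x,y)$ \emph{regular} if $x\neq x_B$ for all blocks and all $\Lambda_l(x,y)$ are invertible. Since $\det\Lambda_l$ is monic in $y$, a generic point is regular.

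Each type-2 node $L$ is given a line $x=\xi_L+\eta_Ly$. We require that any two of these lines meet in exactly one point, that this point is regular, that $\eta_La_l\neq1$ for all $l$, and that no line contains a point $(x_B,y_B)$.

\begin{lemma}\label{lem:line}
At the regular points of the line of $L$,
\begin{equation}\label{eq:line}
\Phi(x,y)=\psi_L(y)+\sum_{l=1}^s\Lambda_l(x,y)^{-1}\phi_{L,l}.
\end{equation}
Here $\psi_L$ is a $V$-valued polynomial of degree at most $e-2$ that depends linearly on the data, and $\phi_{L,l}\in V$ is a linear function of the content of node $l$ alone. The coefficients of the latter function are rational in $(\xi_L,\eta_L)$. If $\eta_L=0$ and $\xi_L$ differs from all $x_B$, they are defined and $\phi_{L,l}=g_l(\xi_L)$.
\end{lemma}

\begin{IEEEproof}
Drop the subscript $L$, and let $\delta_B=\xi+\eta y_B-x_B\neq0$. On the line we have $\eta(y-y_B)=(x-x_B)-\delta_B$. Multiplying~\eqref{eq:null} by $\eta$ therefore gives, for $l\in B$,
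\[
\eta\Lambda_lv_B=(x-x_B)(1-\eta D_l)v_B-\delta_Bv_B ,
\]
or equivalently
\[
\frac{\Lambda_l^{-1}v_B}{x-x_B}
=\frac{\Lambda_l^{-1}(1-\eta D_l)v_B}{\delta_B}-\frac{\eta\,v_B}{\delta_B(x-x_B)} .
\]
The last term does not depend on $l$. It disappears from $\Phi$, because $\sum_{l\in B}\omega_{l,B}=0$.

On the line, $\Lambda_l=(1-\eta D_l)y-(\xi D_l+K_l)$ has an invertible leading coefficient. Division with remainder gives
\[
f_l(\xi+\eta y)=\Lambda_l\,\chi_l(y)+\gamma_l,
\]
with $\deg\chi_l\leq e-2$ and $\gamma_l\in V$. Thus~\eqref{eq:line} holds with
\begin{align*}
\psi(y)&=f_0(\xi+\eta y,y)+\sum_l\chi_l(y),\\
\phi_l&=\gamma_l+\sum_{B\ni l}\omega_{l,B}\,\delta_B^{-1}(1-\eta D_l)v_B .
\end{align*}
For $\eta=0$ we have $\gamma_l=f_l(\xi)$ and $\delta_B=\xi-x_B$, so $\phi_l=g_l(\xi)$.
\end{IEEEproof}

Node $L$ stores $\phi_{L,1},\ldots,\phi_{L,s}$ and $\psi_L$. This is $(s+e-1)\beta=d\beta$ symbols. The repair messages are as follows, and each has $\beta$ symbols.
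\begin{itemize}
\item A type-1 node $j$ sends to a type-1 node $l$ the symbols $\omega_{j,B}$ with $B\supseteq\{j,l\}$.
\item Between a type-1 node $l$ and a type-2 node $L$, in either direction, the message is $\phi_{L,l}$.
\item Between two type-2 nodes, the message is the value of $\Phi$ where their lines meet. The sender computes it from~\eqref{eq:line}.
\end{itemize}
We show next that each repair succeeds whenever a certain nonzero rational function of the line parameters is defined and does not vanish. To see that such a function is nonzero, we may use special parameters in an extension field, even ones for which the lines are parallel.

\subsection{Repair of a Type-1 Node}
Let $l$ fail, and let $T$ be the set of other type-1 nodes that do not help. There are $\rho=e+|T|$ type-2 helpers. The parity checks give $\omega_{l,B}$ for every block $B\ni l$ disjoint from $T$. It suffices to show that these symbols and the $\rho$ vectors $\phi_{L,l}$ determine the content of $l$. This asks that a matrix with rational entries have full column rank. We check it when the helpers have $\eta_L=0$ and distinct values $\xi_L$ different from all $x_B$.

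Suppose then that $\omega_{l,B}=0$ whenever $B\cap T=\emptyset$, and that $g_l$ vanishes at these $\rho$ values. For $l\notin J$, evaluating $g_l(x)\in V$ at $p_J$ gives a scalar rational function $g_J(x)$. Its polynomial part has degree at most $e-1$. Its possible poles correspond to the blocks $B=J\cup\{l,i\}$. They lie at the distinct points $x_{J\cup\{l\}}+a_i$, and the residue for $B$ is a nonzero multiple of $\omega_{l,B}$.

We prove $g_J=0$ by induction on $|J\cap T|$. Consider $B=J\cup\{l,i\}$ with $i\notin T$. If $J\cap T=\emptyset$, then $\omega_{l,B}=0$ by assumption. Otherwise pick $j\in J\cap T$ and put $J'=B\setminus\{l,j\}$. By induction $g_{J'}=0$, so again $\omega_{l,B}=0$. Hence $g_J$ has at most $|T|$ poles, and its numerator has degree at most $|T|+e-1=\rho-1$. Having $\rho$ zeros, it vanishes identically.

It follows that all $\omega_{l,B}$ are zero. The coefficients of $f_l$ vanish at every $p_J$ with $l\notin J$, so $f_l=0$ by interpolation. The matrix has full column rank.

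\subsection{Repair of a Type-2 Node}
Let $L$ fail, and let $T$ be the set of type-1 nodes that do not help. There are $\rho=|T|+e-1$ type-2 helpers. Their lines meet that of $L$ at ordinates $z_1,\ldots,z_\rho$. The newcomer receives $\phi_{L,l}$ for $l\notin T$ and subtracts these terms from~\eqref{eq:line}. It is left with
\begin{equation}\label{eq:system}
\psi_L(z_i)+\sum_{l\in T}\Lambda_l(\xi_L+\eta_Lz_i,z_i)^{-1}\phi_{L,l},\quad 1\leq i\leq\rho .
\end{equation}
This is a square linear system in $\rho\beta$ unknowns. By moving the helpers' lines, the $z_i$ can be prescribed freely. So it suffices to show that the determinant is a nonzero function of $(\xi_L,\eta_L,z_1,\ldots,z_\rho)$.

Put $\eta_L=0$, $\xi_L=1/\epsilon$ and $z_i=\zeta_i/\epsilon$, where $\epsilon$ is an indeterminate and the $\zeta_i$ are distinct and different from all $a_l$. In the unknowns $\tilde\phi_l=\epsilon\phi_{L,l}$ and $\tilde\psi(\zeta)=\psi_L(\zeta/\epsilon)$, the system becomes
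\[
\tilde\psi(\zeta_i)+\sum_{l\in T}(\zeta_i-D_l-\epsilon K_l)^{-1}\tilde\phi_l .
\]
Set $\epsilon=0$, and group the equations and unknowns by the monomials of $V$. As the $D_l$ are simultaneously triangular, the system is block triangular. Each diagonal block evaluates a scalar function
\[
\chi(\zeta)+\sum_{l\in T}\frac{c_l}{\zeta-a_l},\qquad\deg\chi\leq e-2,
\]
at $\rho$ points. The numerator of this function has degree at most $\rho-1$, and the $a_l$ are distinct. Each block is therefore invertible, and the determinant of~\eqref{eq:system} is a nonzero function.

We have imposed finitely many nonvanishing conditions on the lines. Their number and degrees are bounded in terms of $n$. For large $q$ they can all be met, and then every node can be repaired from any $d$ others.

\subsection{Data Collection}
The encoding is injective. Indeed, the type-1 nodes hold all the data except $f_0$. If they store zero, then $\psi_L$ is the restriction of $f_0$ to the line of $L$, and a polynomial of degree at most $e-2$ that vanishes on $n_2\geq e$ distinct lines is zero.

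Any $d$ nodes can repair all the others, so their contents have rank~\eqref{eq:dim}. Extend a given set of $k$ nodes to $d$ nodes, one at a time. By the repair property, the $i$-th node raises the rank by at most $(d-i+1)\beta$. Since $\binom e2=\sum_{i=s+1}^d(d-i+1)$, the $k$ nodes have rank at least $M_m$.

For large $q$, the data space thus has a subspace of dimension $M_m$ on which every set of $k$ nodes is injective. We take this subspace as the set of files. The repair procedures remain valid on it, so $(\alpha^{(m)},M_m)$ is achieved.

For the pair $(e\beta,\theta+se\beta)$, use no blocks, and take $V=\FF_q$, $D_l=a_l$ and $K_l=0$. The same proof applies, with $g_l=f_l$ determined by any $e$ of its values. Setting also $f_1=\cdots=f_s=0$ gives $(0,\theta)$. This proves Theorem~\ref{thm:code}.

\section{Storage Cost Minimization}\label{sec:cost}

\subsection{Case A: $\alpha_2\geq d\beta$}

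\begin{theorem}\label{thm:capacity}
Let $1\leq n_1\leq k\leq d<n$ and $\alpha_2\geq d\beta$. For every $\alpha_1\geq0$, the exact-repair capacity is
\[
\theta+\min\{s\alpha_1,\ (s-1)\alpha_1+e\beta,\ N_1,\ldots,N_{s-1}\}.
\]
\end{theorem}

\begin{IEEEproof}
The upper bound is~\eqref{eq:outer}. List the points of Theorem~\ref{thm:code} in the order
\[
\alpha_1=0,\ e\beta,\ \alpha^{(s)},\ \ldots,\ \alpha^{(2)}.
\]
The bound $\theta+s\alpha_1$ is met at the first two, and $\theta+(s-1)\alpha_1+e\beta$ at the second and third. At $\alpha_1=\alpha^{(m)}$,
\[
\theta+N_r-M_m=\binom s2\frac{(m-r)(m-r-1)}{m(m-1)}\,\beta ,
\]
so $\theta+N_r$ is met at $m=r$ and $m=r+1$. By convexity, the upper bound is achieved for $0\leq\alpha_1\leq d\beta$. For larger $\alpha_1$, the last point meets the constant bound $\theta+N_1$, or $\theta+e\beta$ if $s=1$.
\end{IEEEproof}

For given $M$ and $\beta$, let $\alpha_1^*$ be the least $\alpha_1\geq0$ satisfying~\eqref{eq:outer}. If there is none, no code exists. Otherwise Theorems~\ref{thm:outer} and~\ref{thm:capacity} give
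\[
C_1n_1\alpha_1^*\leq C_S^*\leq C_1n_1\alpha_1^*+C_2n_2d\beta ,
\]
which solves the cost problem when $C_2=0$.

For $3\leq s\leq k$, the code with $m=s$ has $\alpha_1=(d-s+2)\beta$ and $M=\sum_{i=1}^k\min\{\alpha_1,(d-i+1)\beta\}$. These are the interior corners of the tradeoff in~\cite{DGWWR}. Exact repair cannot reach them if all nodes store $\alpha_1$~\cite{SRKR}. It reaches them, for every $n$, if $s$ nodes store $\alpha_1$ and the others store $d\beta$.

\subsection{Case B: $d=k$ and $C_2>0$}

\begin{theorem}\label{thm:cost}
Let $3\leq n_1\leq k=d<n$ and $2\leq r\leq s-1$. Suppose that
\[
M_{r+1}\leq M\leq M_r\quad\text{and}\quad eC_1\geq\tbinom r2n_2C_2>0 .
\]
Then the storage cost is minimized by $\alpha_2^*=d\beta$ and
\[
\alpha_1^*=\frac{(r+1)(M-\theta)}{(r-1)s}-\Big(2e+\frac{s-1}{r}\Big)\frac{\beta}{r-1}.
\]
If $eC_1>\binom r2n_2C_2$, this is the only optimal allocation.
\end{theorem}

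\begin{IEEEproof}
The value $\alpha_1^*$ solves $M=\theta+N_r$. So the allocation lies between the codes with $m=r$ and $m=r+1$, and is achievable. For any achievable allocation, \eqref{eq:outer} and~\eqref{eq:outer2} say that
\begin{align*}
\Delta_1&=\alpha_1-\alpha_1^*\geq0,\\
\Delta_2&=\tbinom r2s\,\Delta_1+e(\alpha_2-d\beta)\geq0 .
\end{align*}
Its cost exceeds that of $(\alpha_1^*,\alpha_2^*)$ by
\[
\frac se\Big(eC_1-\tbinom r2n_2C_2\Big)\Delta_1+\frac{n_2C_2}{e}\,\Delta_2 .
\]
Both statements follow.
\end{IEEEproof}

Take $n_1=k=d\geq3$, $n_2\geq k$, $C_1>n_2C_2>0$ and $M_3\leq M<M_2$. By Theorem~\ref{thm:cost} with $r=2$, the only optimal allocation has $\alpha_1<\alpha_2$. Thus the equal-allocation rule of~\cite[Theorem~3]{YSS} does not carry over to exact repair.

\subsection{Case C: $\alpha_2<d\beta$}
In Theorem~\ref{thm:capacity}, the $d+1$ smallest nodes determine the capacity. This can fail for smaller $\alpha_2$.

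\begin{theorem}\label{thm:n}
Let $k=d=3$, $n_1=2$ and $(\alpha_1,\alpha_2,\beta)=(2,5/2,1)$. The exact-repair capacity is $5$ if $n_2=2$, and at most $239/48$ if $n_2\geq4$.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:outer}, $M\leq5$. For $n_2=2$, place a single parity check code on each of the two triples containing both type-1 nodes, one on each of the four mixed pairs, and two on the type-2 pair. This gives $(M,\alpha_1,\alpha_2,\beta)=(10,4,5,2)$.

Let $n_2\geq4$ and $M=H(F)$. Fix four type-2 nodes. Let $H_1$ be their average entropy, and $H_2$ the average joint entropy of two of them.

First apply Lemma~\ref{lem:copy} with $Y=\emptyset$ to the type-1 nodes $1,2$ and two of these type-2 nodes, labeled $3,4$. By~\eqref{eq:c1}, $Z$ determines $W_1$, so $H(F|Z)=H(W_3,W_4|Z)$. The five messages $S_{jl}$ with $j<l$ and $l\in\{3,4\}$ determine $W_4$ and then $W_3$. Hence~\eqref{eq:c2} gives
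\[
2M-A\leq H(F|Z)\leq5\beta-H(W_3,W_4).
\]
Averaging over the pair, we get
\begin{equation}\label{eq:n1}
2M+H_2\leq2\alpha_1+2H_1+5\beta .
\end{equation}

Next label the four type-2 nodes $1,\ldots,4$, and let $S_1,S_2,S_3$ be the messages with which the first three repair the fourth. Then
\begin{align*}
H(S_1,S_2|W_3)&\geq H(S_1|W_2,W_3)+H(S_2|W_1,W_3)\\
&\geq H(W_4|W_2,W_3)+H(W_4|W_1,W_3).
\end{align*}
Averaged over all labelings, the right side is $2(M-H_2)$. The average $G$ of $H(S_1,S_2|W_3,W_4)$ therefore satisfies
\[
G\geq2(M-H_2)-(H_2-H_1).
\]
By subadditivity and symmetry, the average of $H(S_3|W_4)$ is at least $G/2$. Since
\begin{align*}
3\beta&\geq H(S_1,S_2,S_3)\\
&\geq H(W_4)+H(S_3|W_4)+H(S_1,S_2|W_3,W_4),
\end{align*}
we have $3\beta\geq H_1+3G/2$, and so $6M+5H_1\leq9H_2+6\beta$. Adding nine times~\eqref{eq:n1} and using $H_1\leq\alpha_2$ gives
\[
24M\leq18\alpha_1+13\alpha_2+51\beta .
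\]
At the stated point, the right side is $239/2$.
\end{IEEEproof}

\section{Tradeoff between Storage Cost and Repair-Bandwidth}\label{sec:trade}
Consider $n_1=n_2=k=d=4$, $M=280$, $C_1=20$ and $C_2=1$. Theorem~\ref{thm:cost} applies for repair-bandwidths $112\leq d\beta\leq160$. Table~\ref{tab:cost} lists the three points $m=2,3,4$, between which $C_S^*$ is linear. The last two rows are computed from~\cite{Tian1} and~\cite{YSS}, respectively. At these three points, the expensive nodes store exactly as much as under functional repair, and the whole extra cost of exact repair falls on the cheap nodes.

\begin{table}[h]
\caption{Storage cost for $n_1=n_2=k=d=4$.}
\label{tab:cost}
\centering
\begin{tabular}{lccc}
\hline
Repair-bandwidth $d\beta$ & 112 & 140 & 160\\
\hline
$\alpha_1^*$ & 112 & 87.5 & 80\\
$\alpha_2^*$ & 112 & 140 & 160\\
Exact repair, optimal allocation & 9408 & 7560 & 7040\\
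Exact repair, equal allocation & 9408 & 8232 & 7392\\
Functional repair & 9408 & 7350 & 6720\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
We determined the exact-repair capacity, for all $n>d\geq k$, of systems with at most $k$ expensive nodes and with cheap nodes of size at least $d\beta$. The optimal codes are linear over a fixed finite field, and a helper's message does not depend on the other helpers. For $d=k$, they also minimize the storage cost under the conditions of Theorem~\ref{thm:cost}.

Two ranges are not settled here. The first is $n_1>k$. For $d=k$ and $\alpha_1\leq\alpha_2$ it reduces to the equal-size problem solved in~\cite{Tian1}, while for $d>k$ it contains the general equal-size problem. The second is $\alpha_2<d\beta$, where Theorem~\ref{thm:n} shows that a complete answer must involve $n$.

\begin{thebibliography}{14}
\bibitem{DGWWR} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
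\bibitem{YSS} Q. Yu, K. W. Shum, and C. W. Sung, ``Minimization of storage cost in distributed storage systems with repair consideration,'' arXiv:1107.5645, 2011.
\bibitem{RSK} K. V. Rashmi, N. B. Shah, and P. V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{SRKR} N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, ``Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.
\bibitem{Layered} C. Tian, B. Sasidharan, V. Aggarwal, V. A. Vaishampayan, and P. V. Kumar, ``Layered exact-repair regenerating codes via embedded error correction and block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.
\bibitem{Det} M. Elyasi and S. Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.
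\bibitem{Cascade} M. Elyasi and S. Mohajer, ``Cascade codes for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, 2020.
\bibitem{Tian1} C. Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\bibitem{Tian2} C. Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.
\bibitem{K4} ``Information-theoretic optimality of cascade codes for $k=4$,'' arXiv:2612.31956.
\bibitem{EEHP} T. Ernvall, S. El Rouayheb, C. Hollanti, and H. V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' arXiv:1211.0415, 2012.
\bibitem{Duursma} I. M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.
\bibitem{WZ} A. Wang and Z. Zhang, ``Exact cooperative regenerating codes with minimum-repair-bandwidth for distributed storage,'' in \emph{Proc. IEEE INFOCOM}, 2013.
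\bibitem{CY} K. C. Chung and T. H. Yao, ``On lattices admitting unique Lagrange interpolations,'' \emph{SIAM J. Numer. Anal.}, vol.~14, no.~4, 1977.
\end{thebibliography}

\end{document}
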